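\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\Sep}{\mathsf{Sep}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Complexity of Private Kernel Learning with Margin Guarantees:\\
An Equivalence with $\NP=\RP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

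\begin{document}
\maketitle

\begin{abstract}
We determine the computational complexity of pure differentially private (DP)
learning with shift-invariant kernels, when the kernel is given by a program
that evaluates it. A polynomial-time pure DP learner with a
dimension-independent margin guarantee exists for all such kernels if and only
if $\NP=\RP$. The same condition characterizes the existence of efficient
data-independent feature maps, Fourier or otherwise. The hardness result uses
no cryptographic assumption, allows the learner to output an arbitrary circuit,
and holds for a task that is solved from one example without privacy. The proof
uses the learner twice: first to invert arbitrary circuits, and then to produce
a hash function whose collisions reveal an $\NP$ witness. We also prove
polynomial sample lower bounds. Efficient pure DP learners cannot use a number
of examples sublinear in the dimension $d$ unless satisfiability has
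subexponential quantum algorithms. Efficient approximate DP learners need
$d^{\Omega(1)}$ examples at constant margin if injective one-way functions
exist.
\end{abstract}

\section{Introduction}

Kernel methods rest on two facts. Statistically, the number of examples needed
depends on the margin and not on the dimension. Computationally, the learner
needs nothing beyond a program that evaluates the kernel.

The statistical fact survives differential privacy \cite{DMNS06}. Bassily,
Mohri and Suresh \cite{BMS22} proved dimension-independent margin guarantees
for linear classifiers, even under pure DP. They also gave an efficient private
learner for shift-invariant kernels whose guarantee nearly matches the
non-private one. Like its predecessors \cite{CMS11,RBHT12}, that learner starts
by drawing random Fourier features \cite{RR07}. It therefore needs a sampler
for the spectral measure of the kernel. Samplers are known for Gaussian and
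other familiar kernels, but non-private learners never need one.

This leaves a basic question. Is the ability to evaluate a shift-invariant
kernel enough for efficient private learning with a dimension-independent
guarantee? Showing that the spectral measure is hard to sample would not answer
it. A learner could use other features, inspect the code of the kernel, or
return a classifier that does not resemble a kernel expansion. A lower bound
has to cover all of these possibilities, and such representation-independent
bounds normally rest on average-case or cryptographic assumptions.

\medskip\noindent\textbf{Main contributions.}
For pure DP we identify the exact assumption on which the answer depends. In
Section~\ref{sec:pure} we prove that the following are equivalent:
(i) $\NP=\RP$; (ii) data-independent feature maps can be computed efficiently
for all shift-invariant kernels; (iii) there is an efficient pure DP learner
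with a dimension-independent margin guarantee for all shift-invariant kernels.
Thus an improper learning problem, trivial without privacy and solvable
privately from a constant number of examples in unbounded time, is $\NP$-hard
under randomized reductions. The equivalence also shows that the
feature-based design of \cite{BMS22} loses no generality: if any efficient pure
DP method handles the whole family of kernels, then Fourier features do.

The same section rules out sample size $o(d)$ under an exponential-time
hypothesis for quantum algorithms. In Section~\ref{sec:approx} we treat
approximate DP with any $\delta=o(1/m)$, where $m$ is the sample size. There we
prove a $d^{\Omega(1)}$ sample lower bound, again for shift-invariant kernels,
assuming injective one-way functions. All our lower bounds concern learners
that receive the kernel as an input. They do not affect the guarantees of
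\cite{BMS22} when a spectral sampler is supplied.

\subsection{Related work}

\noindent\textbf{Prior work on DP kernel classifiers.}
Random features were used for private learning in \cite{CMS11,RBHT12,BMS22}.
For general kernels, Jain and Thakurta \cite{JT13} gave efficient algorithms
that answer prediction queries or use the test points. Hall, Rinaldo and
Wasserman \cite{HRW13} showed that adding a Gaussian process protects privacy
for any kernel. The process can be sampled at any finite list of points, but
this does not give a classifier of polynomial size that can be published.

\smallskip\noindent\textbf{Prior work on feature maps.}
Fast feature maps for particular kernels remain an active subject; see
\cite{MSW26}. Balcan, Blum and Vempala \cite{BBV06} built feature maps for any
kernel from unlabeled data. They showed that some access to the data is
necessary when the kernel is an arbitrary black box. Our result applies when
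the code is available and the kernel is shift-invariant. The closest earlier
argument is due to Fortnow and Grochow \cite{FG11}. By hiding a witness in a
subgroup and applying Simon's algorithm \cite{Sim97}, they showed that
efficient complete invariants for all polynomial-time equivalence relations
would give $\mathsf{UP}\subseteq\mathsf{BQP}$. We borrow the hidden subgroup,
and our quantum bound adapts their argument. Our main reduction is classical,
and it needs only functions weakly correlated with the equivalence classes.

\smallskip\noindent\textbf{Prior work on hardness of learning.}
Bun and Zhandry \cite{BZ16} separated efficient private PAC learning from
efficient PAC learning using order-revealing encryption. Bun, Cohen and Desai
\cite{BCD24} separated it from online learning under assumptions comparable to
obfuscation. Those results concern encrypted thresholds and rule out every
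polynomial sample size. Ours concern smaller sample sizes, under much weaker
assumptions. Applebaum, Barak and Xiao \cite{ABX08} identified obstacles to
proving $\NP$-hardness of improper PAC learning, and Hirahara \cite{Hir22}
proved $\NP$-hardness when the size of the output program is restricted. We
allow outputs of any polynomial size, and the hardness comes entirely from
privacy. One half of our proof turns worst-case hardness into one-wayness with
the help of a hypothetical algorithm, as \cite{KMN14} does with an obfuscator.

\section{Preliminaries}\label{sec:prelim}

Inputs lie in a grid $\cX=\{0,\ldots,2^b-1\}^d$ and labels in $\{\pm1\}$. All
lower bounds use $b=1$. For a distribution $\cD$ on $\cX\times\{\pm1\}$, a
classifier $h\colon\cX\to\{\pm1\}$ and a real function $f$, write
\[
R_\cD(h)=\PP_{(x,y)\sim\cD}[h(x)\ne y],\qquad
L^\rho_\cD(f)=\E_{(x,y)\sim\cD}\big[\max(1-yf(x)/\rho,\,0)\big].
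\]
The mean of $h$ under a distribution $\mu$ on $\cX$ is denoted by $\mu(h)$.
Logarithms are natural.

\begin{defn}[Differential privacy]
An algorithm $\cA$ is $(\varepsilon,\delta)$-DP if
$\PP[\cA(S)\in O]\le e^\varepsilon\PP[\cA(S')\in O]+\delta$ for every set $O$
of outputs and all samples $S,S'$ differing in one example. The case $\delta=0$
is called pure DP, or $\varepsilon$-DP.
\end{defn}

\noindent\textbf{Kernels.}
A \emph{shift-invariant kernel} on $\cX$ is a function $K(x,x')=\kappa(x-x')$,
where $\kappa\colon\Z^d\to\R$ is symmetric and positive definite, and
$\kappa(0)=1$. By Bochner's theorem,
\begin{equation}\label{eq:bochner}
\kappa(z)=\E_{\omega\sim P}\big[\cos(2\pi\ip{\omega}{z})\big]
\end{equation}
for a probability measure $P$ on $[0,1)^d$. This formula extends $K$ to a
continuous shift-invariant kernel on $\R^d$, as considered in \cite{BMS22}. We
write $\|f\|_K$ for the norm in the reproducing kernel Hilbert space (RKHS). A
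kernel is presented by a Boolean circuit, of size $|K|\ge bd$, that outputs the
rational number $\kappa(z)$ for $z\in\cX-\cX$.

\smallskip\noindent\textbf{Learners.}
An \emph{efficient learner} is a randomized algorithm that takes this circuit
and $m$ examples, runs in time $\poly(|K|,m)$, and outputs any circuit
$h\colon\cX\to\{\pm1\}$. Randomized classifiers are covered, since fixing their
coins at random preserves privacy and expected error. Privacy and accuracy are
required only when the input circuit is a valid kernel. On other circuits we
stop the algorithm at its time bound and replace a malformed output by a
constant. Sample sizes $m(d)$ are polynomially bounded and efficiently
computable.

\smallskip\noindent\textbf{Subspace kernels.}
For a subspace $U\subseteq\F_2^d$, the \emph{subspace kernel} on $\{0,1\}^d$ is
given by $\kappa(z)=\mathbf 1[z\bmod2\in U]$. It satisfies \eqref{eq:bochner}
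with $P$ uniform on $\frac12U^\perp$. A \emph{two-coset distribution} draws $y$
uniformly, and then draws $x$ from $\mu$ if $y=1$ and from $\nu$ if $y=-1$.
Here $\mu$ and $\nu$ are arbitrary distributions supported on two distinct
cosets $x_++U$ and $x_-+U$. The unit-norm function
$(K(x_+,\cdot)-K(x_-,\cdot))/\sqrt2$ separates such a distribution with margin
$1/\sqrt2$. Without privacy, one example $(x_1,y_1)$ yields the perfect
classifier $x\mapsto y_1(2K(x_1,x)-1)$.

\section{Pure DP Kernel-Based Classification with Margin Guarantees}
\label{sec:pure}

The following is our main result.

\begin{thm}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\NP=\RP$.
\item[(b)] \emph{(Fourier features.)} Given a shift-invariant kernel $K$ and
$\eta\in(0,1)$, one can compute in randomized time $\poly(|K|,1/\eta)$
frequencies $\omega_1,\ldots,\omega_D$ such that, with probability at least
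$1-\eta$,
\[
\max_{z\in\cX-\cX}\Big|\frac1D\sum_{j=1}^D\cos(2\pi\ip{\omega_j}{z})
-\kappa(z)\Big|\le\eta.
\]
\item[(c)] \emph{(Arbitrary features.)} Given such $K$ and $\eta$, one can
sample in time $\poly(|K|,1/\eta)$ a circuit $\varphi$ mapping $\cX$ to dyadic
vectors of Euclidean norm at most $1$, with
$\E|\ip{\varphi(x)}{\varphi(x')}-K(x,x')|\le\eta$ for all $x,x'\in\cX$.
\item[(d)] \emph{(Private margin guarantees.)} There is an efficient learner
that, for every shift-invariant kernel $K$ and all parameters
$\Lambda\ge\rho>0$ and $\alpha,\varepsilon\in(0,1]$, is $\varepsilon$-DP, uses
$m=\poly(\Lambda/\rho,1/\alpha,1/\varepsilon)$ examples, and satisfies, for
every $\cD$,
\[
\E[R_\cD(h)]\le\min_{\|f\|_K\le\Lambda}L^\rho_\cD(f)+\alpha.
\]
\item[(e)] \emph{(Private learning of two cosets.)} For some constant
$\varepsilon>0$ there is an efficient learner with the following property. For
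all large $d$ and every circuit presenting a subspace kernel on $\{0,1\}^d$, it
uses $m=m(d)\le(\log d)/(3\varepsilon)$ examples, is $(\varepsilon,\delta)$-DP
with $\delta\le e^{-\varepsilon m}/(36m)$, and has expected error at most $1/3$
on every two-coset distribution.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:pure}. Statement (e) is deliberately weak. It
follows from any dimension-independent pure DP margin guarantee, however slowly
the excess error tends to zero. It also follows from any dimension-independent
approximate DP guarantee whose sample size is $o(\log(1/\delta))$ as
$\delta\to0$, by taking $\delta$ to be a small constant. This includes the
$\sqrt{\log(1/\delta)}$ dependence of the Gaussian mechanism.

\subsection{NP-Hardness of Private Learning}

\noindent\textbf{Overview of the technique.}
The main implication is (e)$\Rightarrow$(a). We hide an $\NP$ witness in a
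subspace kernel. Two distinct points of the same coset reveal the witness, so
the reduction cannot generate useful training data. Instead it runs the learner
on a fixed dummy sample, a device from \cite{BNS13,GHM19}. This produces the
following object.

\begin{defn}\label{def:sep}
A \emph{$\gamma$-separator} is a randomized polynomial-time algorithm $\Sep$
with the following property. For all large $d$, given a circuit presenting a
subspace kernel on $\{0,1\}^d$, it outputs a circuit
$h\colon\{0,1\}^d\to\{\pm1\}$ such that
\[
\E_h\big[(\mu(h)-\nu(h))^2\big]\ge\gamma(d)
\]
for all distributions $\mu,\nu$ supported on two distinct cosets of the
subspace.
\end{defn}

\begin{lem}\label{lem:sep}
Suppose that, on subspace kernels, an efficient learner using $m=m(d)$ examples
is $(\varepsilon,\delta)$-DP with $\delta\le e^{-\varepsilon m}/(36m)$ and has
expected error at most $1/3$ on every two-coset distribution. Then there is a
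$\gamma$-separator with $\gamma=e^{-\varepsilon m}/3$.
\end{lem}

A separator is a very weak hash function for cosets. Its output need not be
linear or even approximately constant on a coset.

The kernels we use are as follows. Identify $\{0,1\}^n$ with the field
$\F=\F_{2^n}$. For $k\ge2$ and $d=kn$, identify $\F_2^d$ with the polynomials
over $\F$ of degree less than $k$. For a circuit $C$ with $n$ inputs, define
\begin{equation}\label{eq:kernel}
\kappa_{C,k}(z)=\mathbf 1\big[\,p=0\text{, or }p\text{ has a root }s\in\F
\text{ with }C(s)=1\,\big],\qquad p=z\bmod2.
\end{equation}
A circuit for this function can be built in polynomial time: it finds the fewer
than $k$ roots of $p$ and tests each one. If $C$ has exactly one satisfying
assignment $s$, then \eqref{eq:kernel} is the subspace kernel of
$\{p:p(s)=0\}$, whose cosets are the level sets of $p\mapsto p(s)$. If $C$ has
several satisfying assignments, it need not be positive definite.

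We use the separator twice. The first use, with $k=2$, exploits a tension. The
separator must correlate with $p(s)$ when $s$ is the only witness, but no
function can correlate with $p(s)$ for many values of $s$. So the separator
detects whether a known witness has many companions. This breaks every
pseudorandom generator and gives an inverter.

\begin{prop}\label{prop:invert}
If a $d^{-1/2}$-separator exists, then there is a randomized algorithm $\Inv$
with the following property. Given any circuit $f$, an integer $t$, and $f(x)$
for uniform $x$, it finds a preimage of $f(x)$ with probability at least
$1-1/t$, in time $\poly(|f|,t)$.
\end{prop}

The second use takes $k=n^2$. A random polynomial $p$ has $n^3$ bits of
entropy, while $p(s)$ has only $n$. Each new output $h$ of the separator makes
$h(p)$ reveal some information about $p(s)$, until $p(s)$ is nearly determined.
At that point $p$ is still far from determined. The inverter then finds another
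polynomial $p'$ with the same hash values, and $s$ is a root of $p-p'$.
Algorithm~\ref{alg:sat} gives the procedure.

\begin{algorithm}[t]
\caption{Finding a unique witness with a separator}\label{alg:sat}
\begin{algorithmic}[1]
\REQUIRE Circuit $C$ with $n$ inputs.
\STATE Set $k=n^2$, $d=n^3$ and $T=\lfloor d/2\rfloor$.
\STATE Run $\Sep$ independently $T$ times on $\kappa_{C,k}$ to obtain
$H=(h_1,\ldots,h_T)$.
\STATE Draw a uniform polynomial $p$ over $\F$ of degree less than $k$.
\FOR{$\ell=0$ to $d$}
\STATE Draw a uniform linear map $g_\ell\colon\F_2^d\to\F_2^\ell$ and form the
circuit $f_\ell=(H,g_\ell)$.
\STATE Let $p_\ell$ be the output of $\Inv$ on $f_\ell$, $t=100(d+1)$ and
$f_\ell(p)$.
\STATE If $p_\ell\ne p$ and a root of $p-p_\ell$ satisfies $C$, return that
root.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:sat}
Let $\Sep$ be a $d^{-1/2}$-separator. If $n$ is large and $C$ has exactly one
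satisfying assignment, then Algorithm~\ref{alg:sat} returns it with probability
at least $2/5$, in polynomial time.
\end{prop}

\subsection{Learners with Larger Samples}

Theorem~\ref{thm:main} covers sample sizes up to a multiple of $\log d$. A
stronger worst-case assumption extends the range to $o(d)$. The proof is in
Appendix~\ref{app:quantum}.

\begin{thm}\label{thm:quantum}
If a learner as in Lemma~\ref{lem:sep} exists, then satisfiability of a circuit
$C$ with $n$ inputs can be decided in bounded-error quantum time
$e^{\varepsilon m(2n)}\poly(|C|)$. In particular, constant $\varepsilon$ and
$m(d)=o(d)$ give quantum time $2^{o(n)}\poly(|C|)$.
\end{thm}

\section{Approximate DP Kernel-Based Classification with Margin Guarantees}
\label{sec:approx}

The kernels \eqref{eq:kernel} are not hard for approximate DP once $m$ is a
large multiple of $\log(1/\delta)/\varepsilon$. If the data reveal the witness
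many times, it can be released by a private histogram. Since the guarantee of
\cite{BMS22} allows such sample sizes, we give a second construction for this
regime.

\begin{thm}\label{thm:approx}
Assume that there is an injective one-way function secure against
polynomial-size circuits. Fix $\varepsilon>0$. Let $\cA$ be an efficient
learner that uses $m\le d^{1/110}$ examples and is $(\varepsilon,\delta)$-DP
for every shift-invariant kernel on $\{0,1\}^d$. Then for all large $d$ there
are such a kernel $K$, with $|K|\le\poly(d)$, and a distribution $\cD$ such that
\[
\min_{\|f\|_K\le1}L^{1/3}_\cD(f)=0
\qquad\text{and}\qquad
\E\big[R_\cD(\cA(K,S))\big]\ge\frac{1-m\delta}{2}-o(1),
\]
where $S\sim\cD^m$ and the last term vanishes as $d\to\infty$.
\end{thm}

For $\delta=o(1/m)$, the learner is thus asymptotically no better than random
guessing. We have not optimized the exponent. The proof is in
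Appendix~\ref{app:approx}.

\smallskip\noindent\textbf{Overview of the technique.}
The kernel circuit contains a Gram matrix in which each entry is masked by the
two points it relates, as in a garbled table \cite{Yao86}. We show that an
efficiently produced classifier has nearly the same average on any two groups
of points that have equal kernel values against the available examples. We then
join the positive and negative examples by a chain of groups in which each step
is visible to only one type of example. An accurate classifier must change
somewhere along the chain, and the location of the change identifies a member
of its sample. This last step follows the traitor-tracing approach to privacy
lower bounds \cite{BSW06,DNR09}, with a second-moment analysis in the spirit of
\cite{KMUZ16}. The additional difficulty here is that the whole chain must
belong to one positive definite, shift-invariant kernel, since privacy is
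promised only for such kernels.

\section{Conclusion}

For shift-invariant kernels given by evaluation circuits, efficient feature
maps and efficient dimension-independent pure DP learning are each equivalent
to $\NP=\RP$. For approximate DP with unrestricted dependence on
$\log(1/\delta)$, our results leave a gap: dimension-independent learning is
possible if $\NP=\RP$ and impossible if injective one-way functions exist. We
also do not know whether $\NP=\RP$ suffices for kernels that are not
shift-invariant.

\appendix

\section{Useful Lemmas}\label{app:useful}

We rely on the following known results. The field $\F_{2^n}$ can be
constructed, and the roots of a nonzero polynomial over it can be found, in
deterministic polynomial time \cite{Sho90,Ber70}. If $\NP=\RP$, then the
polynomial hierarchy is contained in $\mathsf{BPP}$ \cite{Zac88}.

\begin{lem}[\cite{VV86}]\label{lem:vv}
There is a randomized polynomial-time map from circuits $C$ with $n$ inputs to
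circuits $C'$ with $n$ inputs such that every satisfying assignment of $C'$
satisfies $C$. If $C$ is satisfiable, then $C'$ has exactly one satisfying
assignment with probability $\Omega(1/n)$.
\end{lem}

\begin{lem}[\cite{Yao82,HILL99}]\label{lem:hill}
Suppose that a randomized polynomial-time algorithm, given any circuit
$G\colon\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ with $\lambda$ large,
distinguishes the output of $G$ on a uniform seed from a uniform string with
advantage at least $\lambda^{-4}$. Then there is a randomized algorithm that,
given any circuit $f$, an integer $t$, and $f(x)$ for uniform $x$, finds a
preimage with probability at least $1-1/t$ in time $\poly(|f|,t)$.
\end{lem}

This is the contrapositive of the construction of a pseudorandom generator from
a weak one-way function, in the auxiliary-input setting of \cite{OW93}. The
construction and its security reduction are uniform and use $f$ as a black box,
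so the circuit $f$ may be part of the input.

\begin{lem}[\cite{GL89}]\label{lem:gl}
Let $F$ be one-way against polynomial-size circuits, and let $\sigma,\xi$ be
independent and uniform in $\{0,1\}^\lambda$. Given $(F(\sigma),\xi)$, no
polynomial-size circuit distinguishes $\ip{\sigma}{\xi}\bmod2$ from an
independent uniform bit with non-negligible advantage.
\end{lem}

\section{Pure DP Kernel-Based Classification}\label{app:pure}

\subsection{Proof of Lemma~\ref{lem:sep}}

The separator runs the learner on a fixed sample $S_0$, say $m$ copies of
$(0,1)$. Fix $\mu,\nu$ on distinct cosets and let $\cD$ be the associated
two-coset distribution. Put $\Psi(h)=(\mu(h)-\nu(h))^2\in[0,4]$. Since
$R_\cD(h)=\frac12-\frac14(\mu(h)-\nu(h))$, the output on $S\sim\cD^m$ has
$\E[\mu(h)-\nu(h)]\ge2/3$. Hence $\E[\Psi(h)]\ge4/9$.

Applying the definition of privacy $m$ times gives, for every $S$ and $O$,
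\[
\PP[\cA(K,S)\in O]\le e^{\varepsilon m}\big(\PP[\cA(K,S_0)\in O]+m\delta\big).
\]
Integrate over the sets $O=\{\Psi>u\}$ for $0\le u\le4$, and average over $S$.
This gives
\[
\E[\Psi(\cA(K,S_0))]\ge\tfrac49e^{-\varepsilon m}-4m\delta
\ge\tfrac13e^{-\varepsilon m}.\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:invert}}

Take $k=2$ in \eqref{eq:kernel}, and let $p$ be a uniform polynomial of degree
less than $2$ over $\F$. For a $\{\pm1\}$-valued function $h$ and $s\in\F$,
define
\[
V_s(h)=\Var\big(\E[h(p)\mid p(s)]\big)\ge0.
\]

\begin{lem}\label{lem:var}
\begin{enumerate}
\item[(i)] For every $h$, we have $\sum_{s\in\F}V_s(h)\le1$.
\item[(ii)] If $s$ is the only satisfying assignment of $C$, and $h$ is the
output of a $\gamma$-separator on $\kappa_{C,2}$, then $\E[V_s(h)]\ge\gamma/4$.
\item[(iii)] Given $s$ and a circuit $h$, one can efficiently sample an integer
in $[-2,2]$ with mean $V_s(h)$.
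\end{enumerate}
\end{lem}

\begin{proof}
The variables $p(s)$, $s\in\F$, are uniform and pairwise independent. So the
spaces of mean-zero functions of $p(s)$ are mutually orthogonal. The quantity
$V_s(h)$ is the squared norm of the projection of $h$ on the space indexed by
$s$, which proves (i).

Let $\mu_v$ be the law of $p$ given $p(s)=v$. For independent uniform $v,v'$,
\[
V_s(h)=\tfrac12\E_{v,v'}\big[(\mu_v(h)-\mu_{v'}(h))^2\big].
\]
Since $\PP[v\ne v']\ge1/2$, Definition~\ref{def:sep} gives (ii).

For (iii), draw $p$, draw $p'$ uniformly subject to $p'(s)=p(s)$, and draw an
independent uniform $p''$. Output $h(p)(h(p')-h(p''))$.
\end{proof}

By Lemma~\ref{lem:hill}, it suffices to distinguish the output of a given
circuit $G\colon\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ from uniform. Let $Y_0$
be the uniform distribution on $\{0,1\}^{2\lambda}$ and let $Y_1$ be the output
distribution of $G$. Set
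\[
n=2\lambda,\qquad d=4\lambda,\qquad\gamma=d^{-1/2},\qquad
J=\lceil160(\lambda+1)/\gamma\rceil.
\]

\noindent\textbf{The experiment.}
A \emph{puzzle} of length $\ell$ is a triple $(y,g,z)$, where
$y\in\{0,1\}^{2\lambda}$, the map $g\colon\F_2^\lambda\to\F_2^\ell$ is linear,
and $z\in\F_2^\ell$. A \emph{solution} is a seed $r$ with $G(r)=y$ and
$g(r)=z$. A list of $J$ puzzles determines, by a fixed rule, a circuit $C$ with
$n$ inputs. It accepts $(j,r)\in\{0,1\}^\lambda\times\{0,1\}^\lambda$ exactly
when $j$ encodes an index in $[J]$ and $r$ solves the $j$th puzzle.

A \emph{plant} is a triple $\pi=(\ell,g,r)$, and its puzzle is $(G(r),g,g(r))$.
For a plant $\pi$ and a distribution $Y$, consider the following experiment.
\begin{enumerate}
\item Draw $J$ independent puzzles of length $\ell$, each with first component
from $Y$ and the other two components uniform and independent.
\item Replace the puzzle at a uniform position $j$ by the puzzle of $\pi$.
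\item Form $C$ and run $\Sep$ on $\kappa_{C,2}$ to obtain $h$.
\end{enumerate}
Let $\Phi(\pi,Y)=\E[V_{(j,r)}(h)]$. This is defined whether or not
$\kappa_{C,2}$ is a valid kernel.

Draw $\pi$ by choosing $\ell$ uniformly in $[\lambda+1]$, and then $g$ and $r$
uniformly. Call $\pi$ \emph{good} if
\[
2^{\ell-2}<|G^{-1}(G(r))|\le2^{\ell-1}
\]
and $r$ is the only solution of its puzzle. For each $r$, exactly one $\ell$
satisfies the display. For that $\ell$, a union bound over the other preimages
shows that $r$ is the only solution with probability at least $1/2$. Thus
\begin{equation}\label{eq:good}
\PP[\pi\text{ is good}]\ge\frac1{2(\lambda+1)}.
\end{equation}

\noindent\textbf{Uniform strings.}
Under $Y_0$, with probability at least $1-J2^{-\lambda}$ none of the other
puzzles has a solution. If $\pi$ is good, then $(j,r)$ is the only satisfying
assignment of $C$ in that event. By Lemma~\ref{lem:var}(ii), for large
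$\lambda$,
\begin{equation}\label{eq:uniform}
\Phi(\pi,Y_0)\ge\gamma/5\qquad\text{for every good }\pi.
\end{equation}

\noindent\textbf{Outputs of $G$.}
Fix $\ell$, and let $Q$ be the law of one puzzle in step 1 under $Y_1$. If a
puzzle $u=(y,g,z)$ has exactly one solution $r_u$, put $\pi_u=(\ell,g,r_u)$.
Run the experiment without step 2, with puzzles $u_1,\ldots,u_J$. By
Lemma~\ref{lem:var}(i), the sum of $V_{(j,r_{u_j})}(h)$ over the uniquely
solvable $u_j$ is at most $1$. Take expectations, and condition the $j$th term
on $u_j$. This gives
\[
J\sum_{u\text{ uniquely solvable}}Q(u)\,\Phi(\pi_u,Y_1)\le1.
\]
A good plant $(\ell,g,r)$ equals $\pi_u$ for its own puzzle $u$, and
\[
Q(u)=|G^{-1}(G(r))|\,2^{-\lambda}\,\PP[g]\,2^{-\ell}
\ge\tfrac14\,2^{-\lambda}\,\PP[g].
\]
The right side is one quarter of the probability of that plant given $\ell$.
Averaging over $\ell$, we obtain
$\E_\pi[\mathbf 1[\pi\text{ good}]\,\Phi(\pi,Y_1)]\le4/J$. By Markov's
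inequality,
\begin{equation}\label{eq:pseudo}
\PP\big[\pi\text{ is good and }\Phi(\pi,Y_1)>\gamma/10\big]
\le\frac{40}{\gamma J}\le\frac1{4(\lambda+1)}.
\end{equation}

\noindent\textbf{The distinguisher.}
Let $\Delta(\pi)=\Phi(\pi,Y_0)-\Phi(\pi,Y_1)$. By
\eqref{eq:good}--\eqref{eq:pseudo}, we have $\Delta(\pi)\ge\gamma/10$ with
probability at least $1/(4(\lambda+1))$. Hence
$\E[\Delta(\pi)^2]\ge\gamma^2/(400(\lambda+1))$.

Suppose we are given $J$ independent strings, all from $Y_0$ or all from $Y_1$.
Draw $\pi$ and run the experiment three times independently: with fresh strings
from $Y_0$, with fresh strings from $Y_1$, and with the given strings. Let
$W_0,W_1,W$ be the corresponding estimates from Lemma~\ref{lem:var}(iii).
Accept with probability $\frac12+\frac1{16}(W_0-W_1)W$. The acceptance
probabilities in the two cases differ by $\E[\Delta(\pi)^2]/16$. Note that the
test never has to recognize a good plant.

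The standard hybrid argument, with a uniformly chosen position, gives a test
for one string with advantage at least $\gamma^2/(6400(\lambda+1)J)$. This is
$\Omega(\lambda^{-7/2})$, and so exceeds $\lambda^{-4}$ for large $\lambda$.
Lemma~\ref{lem:hill} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:sat}}

Let $s$ be the satisfying assignment, and put $Z=p(s)$ and $\gamma=d^{-1/2}$.

\smallskip\noindent\textbf{The hash values nearly determine $Z$.}
Let $\mathcal F_t$ consist of the circuits $h_1,\ldots,h_t$ and the values
$h_1(p),\ldots,h_t(p)$. Define
\[
q_t=\E\Big[1-\sum_{v\in\F}\PP[Z=v\mid\mathcal F_t]^2\Big].
\]
This is the probability that two conditionally independent copies of $Z$
differ. By Jensen's inequality, $q_t$ is non-increasing in $t$.

Fix a value of $\mathcal F_t$. Under this conditioning, let $\mu_v$ be the law
of $p$ given $Z=v$, and let $Z'$ be an independent copy of $Z$. For a fixed
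$\{\pm1\}$-valued $h$, Pinsker's inequality bounds the mutual information from
below:
\[
I(Z;h(p))\ge\tfrac12\Var(\mu_Z(h))
=\tfrac14\E_{Z,Z'}\big[(\mu_Z(h)-\mu_{Z'}(h))^2\big].
\]
The circuit $h_{t+1}$ is independent of $(p,\mathcal F_t)$. For $v\ne v'$, the
distributions $\mu_v$ and $\mu_{v'}$ are supported on distinct cosets. Since
Definition~\ref{def:sep} holds for \emph{all} such pairs, it applies to them.
Averaging over $h_{t+1}$ and $\mathcal F_t$ gives
\[
I\big(Z;\,h_{t+1},h_{t+1}(p)\,\big|\,\mathcal F_t\big)\ge\gamma q_t/4.
\]
By the chain rule, the sum of the left sides over $0\le t<T$ is at most the
entropy of $Z$, which is $n\log2$. Therefore
\begin{equation}\label{eq:qT}
q_T\le\frac{4n\log2}{\gamma T}=O(n^{-1/2}).
\end{equation}

\noindent\textbf{Finding a typical collision.}
We use the hashing argument of \cite{IL89}. Let $B=H^{-1}(H(p))$, and let
$\beta$ be the fraction of $p'\in B$ with $p'(s)\ne p(s)$. Then
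$\E[\beta]=q_T$. As $H$ takes at most $2^T$ values,
$\PP[|B|<16]\le16\cdot2^{T-d}=o(1)$.

When $|B|\ge16$, let $\ell$ be the integer with
$16\cdot2^\ell\le|B|<32\cdot2^\ell$, and put
\[
B'=\{p'\in B:g_\ell(p')=g_\ell(p)\}=f_\ell^{-1}(f_\ell(p)).
\]
Given $H$ and $p$, the events $p'\in B'$ for $p'\in B\setminus\{p\}$ are
pairwise independent, and each has probability $2^{-\ell}$. We bound four ways
in which iteration $\ell$ can fail.
\begin{enumerate}
\item $B'=\{p\}$. The expected number of other elements is at least $15$, so
this has probability at most $1/15$ by Chebyshev's inequality.
\item $B'$ contains some $p'$ with $p'(s)\ne p(s)$. This has probability at
most $32\,\E[\beta]=o(1)$, by \eqref{eq:qT}.
\item $p_\ell\notin B'$. By a union bound over all $d+1$ calls to $\Inv$, this
has probability at most $1/100$.
\item $|B'|\ge2$ and $p_\ell=p$. The index $\ell$ is determined by $H$ and
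$H(p)$. Given $\ell$, $f_\ell$ and $f_\ell(p)$, the polynomial $p$ is uniform
in $B'$ and independent of $p_\ell$. So this has probability at most $1/2$.
\end{enumerate}
With probability at least $1-\frac1{15}-\frac1{100}-\frac12-o(1)\ge\frac25$, we
have $|B|\ge16$ and none of these events occurs. Then $p-p_\ell$ is a nonzero
polynomial vanishing at $s$, and the algorithm returns $s$. Every step takes
polynomial time.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{(a)$\Rightarrow$(b).}
There are at most $2^{(b+1)d}$ differences $z$. By \eqref{eq:bochner},
Hoeffding's inequality and a union bound, some list of $D=O(bd/\eta^2)$
frequencies has error at most $\eta/4$ on all of them. Rounding the frequencies
to $O(b+\log(d/\eta))$ bits per coordinate adds at most $\eta/4$.

Call a rounded list \emph{acceptable} if its error, computed to accuracy
$\eta/8$ by a fixed procedure, is at most $3\eta/4$ for every $z$. An
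acceptable list exists, and every acceptable list has true error at most
$\eta$. Deciding whether a string is a prefix of an acceptable list is a
problem in $\Sigma_2^p$, which lies in $\mathsf{BPP}$ under (a). Prefix search,
with the error of each query reduced by repetition, proves (b).

\smallskip\noindent\textbf{(b)$\Rightarrow$(c).}
Use the features
$D^{-1/2}(\cos2\pi\ip{\omega_j}{x},\sin2\pi\ip{\omega_j}{x})_{j\le D}$, rounded
to a nearby dyadic vector in the unit ball. The expected error is $O(\eta)$,
and we rescale $\eta$.

\smallskip\noindent\textbf{(c)$\Rightarrow$(d).}
We combine the regularized comparator of \cite{BMS22} with privately randomized
gradients \cite{DJW13}. Rescale so that $\rho=1$, write $L=L^1_\cD$, and set
$R=2\Lambda^2/\alpha$. Let $k$ be the least power of $4$ that is at least
$(16R/\alpha)^2$.

Draw $\varphi$ with $\eta=\alpha/(8R)$. Draw a matrix $\Pi$ with $k$ rows and
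independent uniform entries in $\{\pm k^{-1/2}\}$. Let $\psi(x)=\Pi\varphi(x)$
if this vector has norm at most $2$, and let $\psi(x)=0$ otherwise. For $u,v$
in the unit ball, $\ip{\Pi u}{\Pi v}$ has mean $\ip uv$ and variance at most
$2/k$. In particular, $\PP[\|\Pi u\|>2]\le2/(9k)$. Hence, for all $x,x'$,
\begin{equation}\label{eq:psi}
\E\big|\ip{\psi(x)}{\psi(x')}-K(x,x')\big|
\le\eta+\sqrt{\frac2k}+\frac4{9k}\le\frac\alpha{4R}.
\end{equation}

Let $f^*$ minimize $L(f)+\|f\|_K^2/(2R)$ over the RKHS, which is
finite-dimensional. Then $L(f^*)\le\min_{\|f\|_K\le\Lambda}L(f)+\alpha/4$. The
optimality condition gives $f^*=\E_{(x,y)\sim\cD}[a(x,y)K(x,\cdot)]$ with
$|a|\le R$. Put $w^*=\E_{(x,y)\sim\cD}[a(x,y)\psi(x)]$. Then $\|w^*\|\le2R$,
and \eqref{eq:psi} gives
\[
\E_\psi\big[L(\ip{w^*}{\psi(\cdot)})\big]\le L(f^*)+\alpha/4.
\]

The learner makes one pass over the sample, starting at $w_1=0$. Let $\theta$
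be the power of $2$ in $(\varepsilon/12,\varepsilon/6]$, and let
$\tau=\alpha\theta^2/(2k^2)$. At step $t$, let $g_t\in\{0,-y_t\psi(x_t)\}$ be a
subgradient of the hinge loss of example $t$ at $w_t$. Draw $j_t$ uniformly in
$[k]$, draw a sign $s_t$ with mean $\theta(g_t)_{j_t}$, and set
\[
w_{t+1}=w_t-\tau(k/\theta)\,s_t\,e_{j_t}.
\]
All probabilities are dyadic, so they can be sampled exactly. The output is the
sign of $\ip{\bar w}{\psi(\cdot)}$, where $\bar w=\frac1m\sum_{t\le m}w_t$.

Changing one example changes the conditional law of only one sign, by a factor
of at most $(1+\varepsilon/3)/(1-\varepsilon/3)\le e^\varepsilon$. So the
learner is $\varepsilon$-DP. The vector $(k/\theta)s_te_{j_t}$ is an unbiased
estimate of $g_t$ and has norm $k/\theta$. Given $\psi$, the standard bound for
stochastic subgradient descent yields
\[
\E\big[L(\ip{\bar w}{\psi(\cdot)})\big]-L(\ip{w^*}{\psi(\cdot)})
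\le\frac{\|w^*\|^2}{2\tau m}+\frac{\tau k^2}{2\theta^2}\le\frac\alpha2
\]
for $m\ge16R^2k^2/(\alpha\theta)^2$. Since the hinge loss bounds the zero-one
loss, (d) follows.

\smallskip\noindent\textbf{(d)$\Rightarrow$(e).}
Take $\Lambda=1$, $\rho=1/2$, $\alpha=1/3$ and $\varepsilon=1$. The sample size
is then constant, and the minimum hinge loss of a two-coset distribution is
zero.

\smallskip\noindent\textbf{(e)$\Rightarrow$(a).}
Lemma~\ref{lem:sep} gives a separator with $\gamma\ge d^{-1/3}/3$, which is at
least $d^{-1/2}$ for large $d$. Given a circuit, apply Lemma~\ref{lem:vv} and
then Algorithm~\ref{alg:sat}. By Propositions~\ref{prop:invert}
and~\ref{prop:sat}, this finds a satisfying assignment with probability
$\Omega(1/n)$ whenever one exists. It never returns a wrong assignment.
Repeating it $O(n)$ times places satisfiability in $\RP$.\qed

\subsection{Proof of Theorem~\ref{thm:quantum}}\label{app:quantum}

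By Lemma~\ref{lem:vv}, we may assume that $C$ has a unique satisfying
assignment $s$, at the cost of a factor $O(n)$. Run the separator of
Lemma~\ref{lem:sep} on $\kappa_{C,2}$, for which $d=2n$, to obtain $h$.

Write $p(t)=p_0+p_1t$. The characters of $\F^2$ are
$p\mapsto(-1)^{\mathrm{Tr}(up_0+vp_1)}$ for $(u,v)\in\F^2$. The mean-zero
functions of $p(s)$ are spanned by the characters with $u\ne0$ and $v=us$. The
squared Fourier coefficients of $h$ on these characters therefore sum to
$V_s(h)$.

Prepare the state $2^{-n}\sum_ph(p)|p\rangle$, apply the Fourier transform and
measure. By Lemma~\ref{lem:var}(ii), with probability at least
$e^{-\varepsilon m}/12$ the outcome has $u\ne0$ and $v/u=s$. We check the
candidate and repeat $O(e^{\varepsilon m})$ times.\qed

\section{Approximate DP Kernel-Based Classification}\label{app:approx}

We prove Theorem~\ref{thm:approx}. Let $F$ be an injective one-way function,
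and set
\[
\lambda=\lfloor d^{1/110}\rfloor,\qquad M=2\lambda^3,\qquad L=2M^2,\qquad
n_0=L^8,\qquad N=n_0(M+L+1).
\]
Note that $m\le\lambda$. We construct a random pair $(K,\cD)$ and bound the
expected error over this choice.

\subsection{The construction}

\noindent\textbf{Types.}
Let $e_0,\ldots,e_M$ be orthonormal vectors and let $y_i=(-1)^i$. The
\emph{example types} are $u_i=y_i(e_0+e_i)/\sqrt2$, for $i\in[M]$.

Define $a^0,\ldots,a^L\in[-1,1]^M$ as follows. Start at $a^0=(-1,\ldots,-1)$,
and at each step increase one coordinate by $1/M$, cycling through the
coordinates. Then $a^L=(1,\ldots,1)$. With $\underline a^t=\min_ia^t_i$, the
\emph{probe types} are
\[
v_t=\frac1{\sqrt2}\Big(\underline a^te_0
+\sum_{i=1}^M(a^t_i-\underline a^t)e_i\Big),\qquad0\le t\le L.
\]
They satisfy $\|v_t\|^2\le(1+1/M)/2\le1$ and $\ip{v_t}{u_i}=y_ia_i^t/2$.

Let $\Gamma$ be the Gram matrix of all $M+L+1$ types, with its diagonal raised
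to $1$. It is positive semidefinite. Its entries are multiples of $1/(2M^2)$ in
$[-1,1]$, so each can be written with $B=O(\log\lambda)$ bits.

\smallskip\noindent\textbf{Links.}
We single out $L+M$ pairs of types, called \emph{links}, and give each an
\emph{owner} in $[M]$. The link $(v_{t-1},v_t)$ is owned by the coordinate
increased at step $t$. In addition, $i$ owns the link $(u_i,v_L)$ if $y_i=1$,
and the link $(u_i,v_0)$ if $y_i=-1$. Every link $(z,z')$ owned by $i$
satisfies
\begin{equation}\label{eq:link}
\Gamma(z,u_l)=\Gamma(z',u_l)\qquad\text{for all }l\ne i.
\end{equation}

\noindent\textbf{Points and public data.}
Assign types $\tau_1,\ldots,\tau_N$ to $N$ positions uniformly at random,
subject to each type occurring $n_0$ times. Position $j$ receives a secret
$\sigma_j$ consisting of $NB$ independent uniform $\lambda$-bit strings. For
each such string $\sigma$, publish $F(\sigma)$ and a fresh uniform $\xi$. Group
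the $NB$ bits $\ip\sigma\xi\bmod2$ of position $j$ into $B$-bit pads
$P_{j,1},\ldots,P_{j,N}$. For $j<j'$, publish the masked entry
\[
\Gamma(\tau_j,\tau_{j'})\oplus P_{j,j'}\oplus P_{j',j}.
\]
Divide the coordinates into $N$ blocks of length $1+NB\lambda$, leaving the
rest unused. This takes $O(\lambda^{109}\log\lambda)\le d$ coordinates. The
point $c_j\in\{0,1\}^d$ equals $(1,\sigma_j)$ on block $j$ and is zero
elsewhere.

\smallskip\noindent\textbf{The kernel.}
For $w\in\Z^N$, put $q(w)=\sum_{j,j'}w_jw_{j'}\Gamma(\tau_j,\tau_{j'})$. Define
\[
\kappa(z)=\begin{cases}
1/(1+q(w))&\text{if }z=\sum_jw_jc_j\text{ with }w\in\Z^N,\\
0&\text{otherwise.}
\end{cases}
\]
This is well defined because the $c_j$ are linearly independent. The function
$1/(1+q)=\int_0^\infty e^{-t}e^{-tq}\,dt$ is a mixture of Gaussian functions,
so it is positive definite on $\Z^N$. Extending it by zero outside the subgroup
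generated by the $c_j$ gives Gram matrices that are block diagonal by cosets.
Hence $\kappa$ is positive definite on $\Z^d$, for every outcome of the
construction.

The public data suffice to evaluate $\kappa$ in polynomial time. Check that $z$
vanishes on the unused coordinates. Then check that every nonzero block $j$ is
a multiple of a vector $(1,\sigma')$ whose strings have the published images
under $F$. Injectivity forces $\sigma'=\sigma_j$. These secrets unmask all the
entries needed for $q(w)$. We take $K$ to be a fixed circuit for this procedure
with the public data hardwired.

\smallskip\noindent\textbf{The distribution.}
Let $\cD$ choose $i\in[M]$ uniformly and output a uniform point of type $u_i$
with label $y_i$. We have $K(c_j,c_{j'})=1/(3-2\Gamma(\tau_j,\tau_{j'}))$. On
examples, this is $1$ for equal types, $1/2$ for different types with equal
labels, and $1/4$ for opposite labels.

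Choose one point $x_i$ of each type $u_i$, and let
$f=\frac1M\sum_iy_iK(x_i,\cdot)$. On the support of $\cD$,
\[
yf(x)=\frac18+\frac1{2M}=\|f\|_K^2.
\]
So $f/\|f\|_K$ has margin at least $1/\sqrt8>1/3$.

\subsection{Classifiers that have not seen the owner of a link}

Let $\bar h(z)$ be the average of $h$ over the $n_0$ points of type $z$.

\begin{lem}\label{lem:link}
Let $(z,z')$ be a link owned by $i$. Suppose that $h$ is produced by a
randomized polynomial-size circuit from the public data and from the points of
types $u_l$, $l\ne i$, together with their types. Then
$\E[(\bar h(z)-\bar h(z'))^2]=O(n_0^{-1/2})$.
\end{lem}

\begin{proof}
Condition on the set $I$ of the $2n_0$ positions of type $z$ or $z'$, and on
the types of all other positions. For $j\in I$, put $s_j=1$ if $\tau_j=z$ and
$s_j=-1$ otherwise. Then
\begin{equation}\label{eq:square}
n_0^2\,(\bar h(z)-\bar h(z'))^2
=2n_0+2\sum_{j<j'\in I}s_js_{j'}h(c_j)h(c_{j'}).
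\end{equation}
For $j<j'$ in $I$, the value under the mask is $1$ if $s_js_{j'}=1$, and is
$\Gamma(z,z')$ otherwise. Consider a modified experiment in which these values
are instead determined by independent uniform signs $s_{jj'}$. Denote its
expectation by $\E'$. The modified table need not define a kernel, but $h$ is
still a $\{\pm1\}$-valued function.

Fix $j<j'$ in $I$. Let $O$ consist of $j$, $j'$ and the positions of types
$u_l$ with $l\ne i$. Define the \emph{view} to be the public data, the secrets
of the positions in $O$, and the sign of the pair. This sign is $s_js_{j'}$ in
the real experiment and $s_{jj'}$ in the modified one. The product of the sign
with $h(c_j)h(c_{j'})$ can be sampled efficiently from the view.

In either experiment, replace every masked entry that has an endpoint outside
$O$ by uniform bits. Each such entry contains a pad that is used nowhere else
and whose secret is not in the view. By Lemma~\ref{lem:gl} and a hybrid
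argument, the change is computationally undetectable.

After this change, \eqref{eq:link} shows that the view has the same conditional
law in both experiments, given the sign. In the real experiment the sign equals
$1$ with probability $(n_0-1)/(2n_0-1)=\frac12+O(1/n_0)$. Consequently,
\[
\E[s_js_{j'}h(c_j)h(c_{j'})]\le\E{}'[s_{jj'}h(c_j)h(c_{j'})]+O(1/n_0).
\]
The negligible term has been absorbed. It is uniform over the pair and the
conditioning because $F$ is secure against circuits.

In the modified experiment, $(h(c_j))_{j\in I}$ is one of $2^{2n_0}$ sign
vectors. For each fixed sign vector $\chi$, the sum
$\sum_{j<j'}s_{jj'}\chi_j\chi_{j'}$ consists of fewer than $2n_0^2$ independent
uniform signs. The maximal inequality for sub-Gaussian variables gives
\[
\E{}'\Big[\max_\chi\sum_{j<j'\in I}s_{jj'}\chi_j\chi_{j'}\Big]
\le\sqrt{2\cdot2n_0^2\cdot2n_0\log2}=O(n_0^{3/2}).
\]
Substituting the last two bounds in \eqref{eq:square} proves the lemma.
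\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}

Say that $h$ \emph{breaks} a link $(z,z')$ if
$|\bar h(z)-\bar h(z')|>1/(\lambda L)$. Let $O_i$ be the set of classifiers
that break some link owned by $i$.

Given $S\sim\cD^m$, form $S^{(i)}$ by replacing each example of type $u_i$ with
a fresh draw from $\cD$ conditioned on having another type. The law of
$S^{(i)}$ can be sampled from the points of types $u_l$, $l\ne i$. By
Lemma~\ref{lem:link} and Markov's inequality, $\cA(K,S^{(i)})$ breaks any given
link owned by $i$ with probability
$O(\lambda^2L^2n_0^{-1/2})=O(\lambda^2/L^2)$. There are at most $2L$ links, so
\[
\sum_{i=1}^M\PP[\cA(K,S^{(i)})\in O_i]=O(\lambda^2/L)=o(1).
\]

Type $u_i$ occurs exactly once in $S$ with probability at most $m/M$, and more
than once with probability at most $m^2/M^2$. The samples $S$ and $S^{(i)}$ are
equal when it does not occur, and differ in one example when it occurs once.
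Since $K$ is always a valid kernel, privacy applies for every outcome of the
construction. Therefore
\[
\PP[\cA(K,S)\in O_i]\le e^\varepsilon\,\PP[\cA(K,S^{(i)})\in O_i]
+\frac{m\delta}M+\frac{m^2}{M^2}.
\]
Sum over $i$ and use $m^2/M\le1/(2\lambda)$. The probability that $h=\cA(K,S)$
breaks any link is at most $m\delta+o(1)$.

Every type is joined to $v_0$ by at most $L+1$ links. So if $h$ breaks no link,
every $\bar h(u_i)$ is within $(L+1)/(\lambda L)\le2/\lambda$ of $\bar h(v_0)$.
Since the labels are balanced, in that event
\[
1-2R_\cD(h)=\frac1M\sum_{i=1}^My_i\bar h(u_i)\le\frac2\lambda.
\]
Thus $\E[R_\cD(h)]\ge(1-m\delta)/2-o(1)$, where the expectation includes the
choice of $(K,\cD)$. Some outcome of that choice satisfies the same bound.\qed

\end{document}
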